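\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[lem]{Remark}

\newcommand{\Ptx}{P^{\mathrm{tx}}}
\newcommand{\Prc}{P^{\mathrm{rc}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Tr}{Tr}

\title{Power Allocation for Remote Estimation:\\ An Elementary Proof of Sufficient Conditions\\ for Stability and Stationary Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the allocation of transmission powers among sensors that report to a Kalman filter over a shared i.i.d.\ fading channel. Pezzutto, Schenato and Dey gave two conditions, either of which yields a policy with bounded expected error covariance and a stationary optimal policy for the discounted cost. We prove their result by one elementary argument, under a weaker hypothesis: the system is detectable from some set of sensors, and each of them, when transmitting alone at full power, loses a packet with probability less than $M^{-2}$. Here $M$ is the product of the moduli of the unstable eigenvalues. The proof uses an explicit norm and the dimension of the subspace not yet observed. It needs neither the modified Riccati equation nor an existence theorem for Markov decision processes, and the stabilizing policy activates at most one sensor per slot.
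\end{abstract}

\section{Introduction}

When several wireless sensors monitor an unstable system, the remote estimator has to decide in each slot which of them transmit, and at what power. Before this decision can be optimized, one needs to know that some policy keeps the expected error covariance bounded. For a single lossy link, the standard approach compares the covariance with the solution of a modified Riccati equation \cite{sinopoli}. The analysis of that equation shows that, for a detectable system, an arrival probability above $\Lambda(A)=1-M^{-2}$ suffices, where $M$ is the product of the moduli of the unstable eigenvalues of the state matrix $A$ \cite{elia,schenato}.

Several works treat more than one sensor. Stability is related to the communication rates of the sensors in \cite{yang}, and the scheduling of independent systems over fading channels is studied in \cite{liu}. In \cite{rohr,marelli}, stability under a given random measurement process is characterized through the probability that observability matrices are rank deficient. For lossless channels, \cite{jawaid} builds a stabilizing schedule by selecting measurements that increase the rank of the observability matrix.

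Pezzutto, Schenato and Dey \cite{psd} consider interfering sensors and a receiver that can decode several packets at once. Their infinite-horizon result \cite[Lemma~4 and Proposition~5]{psd} gives a stabilizing policy and a stationary optimal policy under either of two conditions.\footnote{Statement numbers and comments on the proofs in \cite{psd} refer to its arXiv version.} The two conditions are handled separately. The first is reduced to the modified Riccati equation and its threshold. The second uses a round-robin schedule, a reordering of Riccati operators, and the same threshold for a subsampled system. A general theorem on Markov decision processes \cite{ritt} completes the argument. The round-robin step has a gap, because that schedule can miss an unstable mode altogether (Remark~\ref{rem:rr}).

The purpose of this paper is to give a short and complete proof of that result. Apart from linear algebra, the only fact taken for granted is that the Kalman predictor minimizes the mean square error. The contributions are the following:
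(i) we reduce both conditions to a single one, namely that every sensor in a set from which the system is detectable has arrival probability above $\Lambda(A)$ when it transmits alone at full power;
(ii) under this condition we construct a stabilizing policy that never uses simultaneous transmissions;
(iii) under the same condition we obtain the stationary optimal policy directly, by the classical monotone iteration.
The idea behind (ii) is that, in a suitable norm, states that no sensor can see are contracted, while no state grows in one step by much more than $M$. The unobserved subspace can therefore expand only in slots where a single packet would lower its dimension.

Sec.~\ref{sec:problem} recalls the model and Sec.~\ref{sec:channel} compares the arrival probabilities. Sec.~\ref{sec:inf} states the results, which are proved in Appendix~\ref{app}. The finite-horizon results of \cite{psd} are independent of these and are not considered.

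\section{Problem formulation}\label{sec:problem}

We use the model of \cite{psd}. A prime denotes transposition and $|\cdot|$ the standard Euclidean norm of a vector.

\subsection{System model}

The state $x(k)\in\mathbb{R}^n$ and the outputs of the $N$ sensors satisfy
\[
x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k).
\]
The Gaussian initial state and the noises $w(k)\sim\mathcal{N}(0,Q)$, $v_i(k)\sim\mathcal{N}(0,R_i)$ are all independent, with $Q\ge0$ and $R_i>0$. Set $\gamma_i(k)=1$ if $y_i(k)$ reaches the estimator and $\gamma_i(k)=0$ otherwise. For $\gamma\in\{0,1\}^N$, let $C_\gamma$ stack the $C_i$ with $\gamma_i=1$, and let $R_\gamma$ be the matching block-diagonal noise covariance. The prediction error covariance $P_k=P(k|k-1)$ obeys $P_{k+1}=g_{\gamma(k)}(P_k)$, where
\begin{equation}\label{eq:g}
g_\gamma(P)=APA'+Q-APC_\gamma'(C_\gamma PC_\gamma'+R_\gamma)^{-1}C_\gamma PA'
\end{equation}
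and the last term is absent for $\gamma=0$. We count time from the first decision, so $P_0$ is the matrix $P(1|0)$ of \cite{psd}.

We use the optimality of the Kalman predictor in the following form \cite{anderson}. Fix a deterministic sequence $\gamma(0),\dots,\gamma(k-1)$ and let $x(0)\sim\mathcal{N}(0,P_0)$. Then $\Tr P_k\le\E|x(k)-\hat x|^2$ for every linear function $\hat x$ of the measurements received along that sequence.

\subsection{Channel model}

Sensor $i$ transmits with a power $\Ptx_i(k)$ taken from a finite set $\mathcal{P}_i$, whose smallest element is $0$ and whose largest is $\Ptx_{i,\max}>0$. The received power is $\Prc_i(k)=s_ir_i(k)\Ptx_i(k)$, where $s_i>0$ is a constant. The gains $r_i(k)$ are unit-mean exponential variables, independent of each other and of the initial state and noises.

\subsection{Receiver model}

Given a threshold $\alpha>0$ and a noise power $\sigma^2>0$,
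\begin{equation}\label{eq:sinr}
\gamma_i(k)=1\quad\Longleftrightarrow\quad \Prc_i(k)>\alpha\,(I_i(k)+\sigma^2).
\end{equation}
For the simple receiver, the interference $I_i(k)$ is the total power received from the other sensors. With Successive Interference Cancellation, the powers of the stronger signals are removed from this total if those signals have been decoded. All we need is that $I_i(k)$ is a nonnegative function of the current received powers which vanishes when the other sensors are silent.

\section{Channel characterization}\label{sec:channel}

Given the past and the current vector of powers $u$, the arrival vector has a distribution $\pi(\gamma|u)$ that depends only on $u$. When sensor $i$ transmits alone at full power, its packet arrives with probability
\[
p_i=\mathbb{P}\big(s_ir_i(k)\Ptx_{i,\max}>\alpha\sigma^2\big)=\exp\big(-\alpha\sigma^2/(s_i\Ptx_{i,\max})\big).
\]
Let $\cJ$ be a set of sensors. The conditions of \cite{psd} involve two further probabilities. The first, $p_{\mathrm{mp}}$, is the probability that all packets from $\cJ$ arrive when exactly the sensors in $\cJ$ transmit, each at full power. The second is $p_{\mathrm{wc}}=\min_ip_i$, where the minimum may be taken over $\cJ$ or over all sensors. By \eqref{eq:sinr}, a packet decoded under interference would also be decoded without it. Hence, for both receivers,
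\begin{equation}\label{eq:compare}
p_i\ge\max\{p_{\mathrm{mp}},p_{\mathrm{wc}}\}\qquad\text{for all } i\in\cJ.
\end{equation}

\section{Optimal power allocation: infinite horizon}\label{sec:inf}

Let $\mathcal{X}$ be the set of positive semidefinite $n\times n$ matrices and let $\mathcal{U}=\mathcal{P}_1\times\dots\times\mathcal{P}_N$. A \emph{policy} is a sequence $U=(u_0,u_1,\dots)$ of maps $u_k:\mathcal{X}\to\mathcal{U}$, and it applies the powers $u_k(P_k)$ in slot $k$. It is \emph{stationary} if $u_k$ does not depend on $k$. For $\beta\in(0,1)$ and $\mu\ge0$, define
\begin{gather*}
\mathcal{C}(P,u)=\sum_\gamma\pi(\gamma|u)\Tr g_\gamma(P)+\mu\sum_{i=1}^N[u]_i,\\
J(U,P)=\sum_{k=0}^\infty\beta^k\,\E\big[\mathcal{C}(P_k,u_k(P_k))\,\big|\,P_0=P\big],\qquad
V_\beta(P)=\inf_UJ(U,P).
\end{gather*}
Each expectation here is a finite sum, so no question of measurability arises.

Let $C_\cJ$ stack the matrices $C_i$, $i\in\cJ$. With the eigenvalues $\lambda_\ell(A)$ counted with multiplicity, put
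\[
M=\prod_{\ell=1}^n\max\{1,|\lambda_\ell(A)|\},\qquad \Lambda(A)=1-M^{-2}.
\]

\begin{lem}\label{lem:stab}
Assume that $(A,C_\cJ)$ is detectable and that
\begin{equation}\label{eq:H}
p_i>\Lambda(A)\qquad\text{for all } i\in\cJ.
\end{equation}
Then there are a periodic policy $\bar U$, which activates at most one sensor per slot, and a constant $b$ such that under $\bar U$
\[
\E[P_k]\le b\,(1+\Tr P_0)\,I\qquad\text{for all } k\ge0,\ P_0\in\mathcal{X}.
\]
\end{lem}
\begin{proof} See Appendix~\ref{app}. \end{proof}

This contains Lemma~4 of \cite{psd}. That lemma assumes that $(A,C_\cJ)$ is detectable, that $(A,\sqrt Q)$ is reachable, and that one of the conditions
\[
\text{(a)}\quad p_{\mathrm{mp}}>\Lambda(A),\qquad\qquad
\text{(b)}\quad p_{\mathrm{wc}}>\Lambda(A^{|\cJ|})
\]
holds. Each of them implies \eqref{eq:H}, by \eqref{eq:compare} and because $\Lambda(A^L)=1-M^{-2L}\ge\Lambda(A)$ for $L\ge1$. We do not need reachability. When it holds, $AA'+Q>0$, so each $g_\gamma$ preserves positive definiteness and our statements restrict to the positive definite state space of \cite{psd}.

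In particular, whenever (a) certifies stability, a receiver that decodes one packet per slot is already enough. The gain over (b) can be sizeable. For two sensors with $s_i\Ptx_{i,\max}=1$, $\alpha=0.75$ and $\sigma^2=0.1$, condition (b) allows $M$ up to about $1.93$, while \eqref{eq:H} allows $M$ up to about $3.72$.

We do not claim that \eqref{eq:H} is necessary in general. It is necessary for a scalar system with one sensor, $|A|>1$ and $Q>0$. There, every policy satisfies $\E[P_{k+1}]\ge(1-p_1)A^2\,\E[P_k]+Q$, so $\E[P_k]\ge kQ$ if $p_1\le\Lambda(A)$.

\begin{rem}\label{rem:rr}
The round-robin schedule used in \cite{psd} need not be stabilizing under (b). Take $a>1$ and
\[
A=\begin{bmatrix}0&a\\a&0\end{bmatrix},\qquad C_1=[\,1\ \ 0\,],\qquad C_2=[\,0\ \ 1\,],\qquad Q=P_0=I.
\]
Condition (b) reads $p_{\mathrm{wc}}>1-a^{-8}$ and holds for $a$ close to $1$. The state consists of two independent scalar processes that exchange positions at every step. If the sensors alternate, they always measure the same process. The other one is never observed, so $\Tr P_k\ge a^{2k}$. Lemma~\ref{lem:stab} shows that the statement in \cite{psd} is nevertheless correct.
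\end{rem}

We now turn to optimality. For $V:\mathcal{X}\to[0,\infty)$ define
\begin{equation}\label{eq:B}
(\mathcal{B}V)(P)=\min_{u\in\mathcal{U}}\Big\{\mathcal{C}(P,u)+\beta\sum_\gamma\pi(\gamma|u)\,V(g_\gamma(P))\Big\}.
\end{equation}

\begin{prop}\label{prop:stat}
Assume that $(A,C_\cJ)$ is detectable and that \eqref{eq:H} holds. Then $V_\beta$ is finite, is the pointwise limit of $\mathcal{B}^j0$ as $j\to\infty$, and satisfies $V_\beta=\mathcal{B}V_\beta$. For each $P$, let $u^*(P)$ attain the minimum in \eqref{eq:B} with $V=V_\beta$, so that
\begin{equation}\label{eq:bellman}
V_\beta(P)=\mathcal{C}(P,u^*(P))+\beta\sum_\gamma\pi(\gamma|u^*(P))\,V_\beta(g_\gamma(P)).
\end{equation}
Then the stationary policy $U^*=(u^*,u^*,\dots)$ is optimal from every initial covariance.
\end{prop}
\begin{proof} See Appendix~\ref{app}. \end{proof}

Grouping the terms of \eqref{eq:bellman} by the value of $g_\gamma(P)$ gives Proposition~5 of \cite{psd}. As in that paper, the uniform covariance bound concerns $\bar U$ and is not asserted for $U^*$.

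\section{Conclusions}

The two stability conditions of \cite{psd} are special cases of one condition on the individual links. For a detectable system, a norm adapted to the sensors and a count of dimensions show that this condition gives bounded expected covariance without simultaneous transmissions. A stationary policy with finite optimal discounted cost follows. Multi-packet reception may still lower that cost, as the simulations in \cite{psd} indicate.

\appendix
\section{Proofs of Sec.~\ref{sec:inf}}\label{app}

Some ingredients below are known. The first sum in \eqref{eq:norm} is a weighted form of the Gramian of minimum-energy control, whose link with $M$ is classical; see \cite{eliamitter,elia}. Selecting measurements that increase the rank is the idea of \cite{jawaid}, and kernels of random observability matrices are central in \cite{rohr,marelli}. Step~3 is the usual comparison with a least-squares estimator. Step~4 and the proof of Proposition~\ref{prop:stat} are standard dynamic programming \cite{strauch}, written out for completeness. The simplification comes from combining the norm and the rank in Step~2.

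\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Write $C=C_\cJ$. Choose coordinates $x=(x_u,x_s)$ in which $A=\mathrm{diag}(A_u,A_s)$ and $C=[\,C_u\ \ C_s\,]$, where the eigenvalues of $A_u$ have modulus at least $1$ and those of $A_s$ have modulus less than $1$. Either block may be absent. Then $|\det A_u|=M$, and detectability means that $(A_u,C_u)$ is observable.

Let $q=\max_{i\in\cJ}(1-p_i)$, with $q=0$ if $\cJ$ is empty. By \eqref{eq:H}, $qM^2<1$. We can therefore fix $\theta\in(0,1)$, larger than the spectral radius of $A_s$, so close to $1$ that $\kappa=M\theta^{-n}$ satisfies $q\kappa^2<\theta^2$. Define $\varepsilon\in(0,1)$ by
\begin{equation}\label{eq:eps}
(q+\varepsilon)\kappa^2=\theta^2.
\end{equation}

\medskip\noindent\emph{Step 1: a norm in which unseen states contract.} Set
\begin{equation}\label{eq:norm}
\|x\|^2=\sum_{t\ge1}\theta^{2t}|C_uA_u^{-t}x_u|^2+\sum_{t\ge0}\theta^{-2t}\big(|C_sA_s^tx_s|^2+|A_s^tx_s|^2\big).
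\end{equation}
The sums converge because $\theta A_u^{-1}$ and $A_s/\theta$ have spectral radius less than $1$. The quadratic form is positive definite because $(A_u,C_u)$ is observable. We claim that
\begin{equation}\label{eq:two}
\|Ax\|\le\theta\|x\|\ \text{ if } Cx=0,\qquad\qquad \|Ax\|\le\kappa\|x\|\ \text{ for all } x.
\end{equation}
Shifting the index in both sums gives
\begin{equation}\label{eq:shift}
\|Ax\|^2=\theta^2\big(\|x\|^2+|C_ux_u|^2-|C_sx_s|^2-|x_s|^2\big).
\end{equation}
If $Cx=0$, then $|C_ux_u|=|C_sx_s|$, which proves the first bound. The two blocks are orthogonal in this norm, so the second bound can be checked on each block. By \eqref{eq:shift}, $\|A_s\|\le\theta$, and all singular values of $A_u$ with respect to $\|\cdot\|$ are at least $\theta$. There are at most $n$ of them and their product is $|\det A_u|=M$, so none exceeds $M\theta^{-n}=\kappa$. This proves \eqref{eq:two}.

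From now on we use coordinates in which $\|\cdot\|$ is the standard norm. A change of coordinates alters traces of covariances by bounded factors, so it affects only the constant $b$.

\medskip\noindent\emph{Step 2: shrinking the unobserved subspace.} Let
\[
\cS_k=\{x\in\mathbb{R}^n:\ C_iA^tx=0\ \text{ whenever } 0\le t<k \text{ and } \gamma_i(t)=1\}.
\]
Let $\Pi_k$ be the orthogonal projector onto $\cS_k$, and put $a_k=\|A^k\Pi_k\|$. Consider the following rule, which depends on the past arrivals but not on $P_0$.
\begin{quote}
In slot $k$, if $C_iA^k\cS_k\ne\{0\}$ for some $i\in\cJ$, the first such sensor transmits alone at full power. Otherwise no sensor transmits.
\end{quote}
We track the quantity
\[
Z_k=\varepsilon^{-\dim\cS_k}\,a_k^2.
\]
If no sensor transmits, then $\cS_{k+1}=\cS_k$ and $A^k\cS_k\subseteq\ker C$. So $a_{k+1}\le\theta a_k$ by \eqref{eq:two}, and $Z_{k+1}\le\theta^2Z_k$.

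If a sensor transmits, then $\cS_{k+1}\subseteq\cS_k$, so $a_{k+1}\le\kappa a_k$ by \eqref{eq:two}. The packet is lost with conditional probability at most $q$, and then $Z_{k+1}\le\kappa^2Z_k$. If it arrives, the dimension drops by at least one, and $Z_{k+1}\le\varepsilon\kappa^2Z_k$.

By \eqref{eq:eps}, in both cases $\E[Z_{k+1}\,|\,\gamma(0),\dots,\gamma(k-1)]\le\theta^2Z_k$. Hence
\[
\E[a_k^2]\le\E[Z_k]\le\varepsilon^{-n}\theta^{2k},
\]
and we can fix $\tau\ge1$ with $\E[a_\tau^2]\le\frac12$.

\medskip\noindent\emph{Step 3: adding the noise.} Fix a deterministic arrival sequence $\gamma(0),\dots,\gamma(\tau-1)$, let $x(0)\sim\mathcal{N}(0,P_0)$, and stack the received measurements in a vector $Y$. Then
\[
Y=Ox(0)+\eta,\qquad x(\tau)=A^\tau x(0)+\xi,
\]
where $O$ stacks the matrices $C_iA^t$ with $\gamma_i(t)=1$. The vectors $\eta$ and $\xi$ are linear in the noises, so they have zero mean, are independent of $x(0)$, and have a joint law that does not depend on $P_0$. Since $\ker O=\cS_\tau$, the pseudoinverse $O^\dagger$ satisfies $I-O^\dagger O=\Pi_\tau$. The estimate $\hat x=A^\tau O^\dagger Y$, taken as $0$ if nothing was received, therefore has error
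\[
x(\tau)-\hat x=A^\tau\Pi_\tau x(0)+(\xi-A^\tau O^\dagger\eta).
\]
Let $c$ be the largest mean square of the last term over the finitely many arrival sequences of length $\tau$. It does not depend on $P_0$. By the optimality of the Kalman predictor, $\Tr P_\tau\le a_\tau^2\Tr P_0+c$ for every arrival sequence. Averaging under the rule of Step~2 gives
\begin{equation}\label{eq:half}
\E[\Tr P_\tau]\le\tfrac12\Tr P_0+c\qquad\text{for all } P_0\in\mathcal{X}.
\end{equation}

\medskip\noindent\emph{Step 4: from the rule to a policy.} The rule uses past arrivals, whereas a policy may use only $k$ and $P_k$. Let $\mathcal{U}_1\subseteq\mathcal{U}$ consist of the actions with at most one active sensor. Define
\[
W_0(P)=\Tr P,\qquad W_j(P)=\min_{u\in\mathcal{U}_1}\sum_\gamma\pi(\gamma|u)\,W_{j-1}(g_\gamma(P)),
\]
and let $\phi_j(P)$ be a minimizer. For any rule with actions in $\mathcal{U}_1$, the sequence $\E[W_{\tau-k}(P_k)]$, $0\le k\le\tau$, is nondecreasing. It is constant if the action in slot $k$ is $\phi_{\tau-k}(P_k)$. These actions thus achieve $\E[\Tr P_\tau]=W_\tau(P_0)$, which is no larger than the value under the rule of Step~2. So they also satisfy \eqref{eq:half}.

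Let $\bar U$ repeat $\phi_\tau,\dots,\phi_1$ periodically. Applying \eqref{eq:half} conditionally at the start of each period gives $\E[\Tr P_{\ell\tau}]\le\Tr P_0+2c$ for all $\ell\ge0$. Within a period, \eqref{eq:g} and \eqref{eq:two} give $\Tr P_{k+1}\le\kappa^2\Tr P_k+\Tr Q$. Therefore
\[
\E[\Tr P_k]\le\kappa^{2\tau}\big(\Tr P_0+2c+\tau\Tr Q\big)\qquad\text{for all }k\ge0.
\]
Since $P_k\le(\Tr P_k)I$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
The expected cost of slot $k$ is $\E[\Tr P_{k+1}]$ plus a bounded power term. By Lemma~\ref{lem:stab}, $V_\beta(P)\le J(\bar U,P)<\infty$.

Put $V^{(j)}=\mathcal{B}^j0$. Since $\mathcal{C}\ge0$ and $\mathcal{B}$ is monotone, $V^{(j)}$ is nondecreasing in $j$. By induction, conditioning on the first slot, $V^{(j)}$ is at most the discounted cost of the first $j$ slots of any policy. Hence $V^{(j)}$ converges pointwise to some $V$ with $0\le V\le V_\beta$. The minimum and the sum in \eqref{eq:B} range over finite sets, so we may pass to the limit and obtain $V=\mathcal{B}V$.

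Let $u^*(P)$ attain the minimum in $(\mathcal{B}V)(P)$. Iterating the equation $K$ times under $U^*=(u^*,u^*,\dots)$ from $P_0=P$ gives
\[
V(P)=\sum_{k=0}^{K-1}\beta^k\,\E[\mathcal{C}(P_k,u^*(P_k))]+\beta^K\E[V(P_K)].
\]
Drop the last term, which is nonnegative, and let $K\to\infty$. Then
\[
J(U^*,P)\le V(P)\le V_\beta(P)\le J(U^*,P).
\]
Thus $V=V_\beta$, equation \eqref{eq:bellman} holds, and $U^*$ is optimal.
\end{proof}

\begin{thebibliography}{99}

\bibitem{anderson} B.~D.~O. Anderson and J.~B. Moore. \emph{Optimal Filtering}. Prentice-Hall, 1979.

\bibitem{elia} N.~Elia. Remote stabilization over fading channels. \emph{Systems \& Control Letters}, 54, 2005.

\bibitem{eliamitter} N.~Elia and S.~K. Mitter. Stabilization of linear systems with limited information. \emph{IEEE Transactions on Automatic Control}, 46, 2001.

\bibitem{jawaid} S.~T. Jawaid and S.~L. Smith. A complete algorithm for the infinite horizon sensor scheduling problem. In \emph{American Control Conference}, 2014.

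\bibitem{liu} W.~Liu, D.~E. Quevedo, K.~H. Johansson, B.~Vucetic, and Y.~Li. Stability conditions for remote state estimation of multiple systems over multiple Markov fading channels. arXiv:2104.04181, 2021.

\bibitem{marelli} D.~Marelli, T.~Sui, E.~Rohr, and M.~Fu. Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations. arXiv:1806.08098, 2018.

\bibitem{psd} M.~Pezzutto, L.~Schenato, and S.~Dey. Transmission power allocation for remote estimation with multi-packet reception capabilities. \emph{Automatica}, 140:110257, 2022. arXiv:2101.12493.

\bibitem{ritt} R.~K. Ritt and L.~I. Sennott. Optimal stationary policies in general state space Markov decision chains with finite action sets. \emph{Mathematics of Operations Research}, 17, 1992.

\bibitem{rohr} E.~R. Rohr, D.~Marelli, and M.~Fu. Kalman filtering with intermittent observations: On the boundedness of the expected error covariance. \emph{IEEE Transactions on Automatic Control}, 59, 2014.

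\bibitem{schenato} L.~Schenato, B.~Sinopoli, M.~Franceschetti, K.~Poolla, and S.~S. Sastry. Foundations of control and estimation over lossy networks. \emph{Proceedings of the IEEE}, 95:163--187, 2007.

\bibitem{sinopoli} B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan, and S.~S. Sastry. Kalman filtering with intermittent observations. \emph{IEEE Transactions on Automatic Control}, 49:1453--1464, 2004.

\bibitem{strauch} R.~E. Strauch. Negative dynamic programming. \emph{Annals of Mathematical Statistics}, 37, 1966.

\bibitem{yang} C.~Yang, J.~Zheng, X.~Ren, W.~Yang, H.~Shi, and L.~Shi. Multi-sensor Kalman filtering with intermittent measurements. \emph{IEEE Transactions on Automatic Control}, 63, 2018.

\end{thebibliography}

\end{document}
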